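\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{Theo}{Theorem}
\renewcommand{\theTheo}{\Alph{Theo}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Assumption}[Lemma]{Assumption}
\newtheorem{Remark}[Lemma]{Remark}

\title{The leading constant in nonexact oracle inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
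We ask whether the best rate in a nonexact oracle inequality depends on the
leading constant $1+\epsilon$ once $\epsilon$ is positive. For the quadratic
loss and any bounded class of functions with a common zero, we bound the
minimax residual term from above and from below by one complexity parameter,
with no logarithmic factors.

It follows that for a convex class all leading constants give the same rate.
For an arbitrary class, the leading constant changes the residual term by a
factor of order at most $\log n$, and it does not affect a rate $n^{-\alpha}$
with $\alpha<1$. It does affect the fast rate: for every $\epsilon_0>0$ there
is a class whose residual term is of order $1/n$ when $\epsilon>\epsilon_0$ and
of order $\log n/(n\log\log n)$ when $\epsilon<\epsilon_0$. There is also a
class for which no two leading constants give the same rate.
\end{abstract}

\noindent\textit{Keywords:} statistical learning, oracle inequalities, minimax
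rates, convexity, shattering.

\section{Introduction and main results}

Let $(X,Y)$ be a random pair in $\cX\times\R$ with $\E Y^2<\infty$, and let
$R(f)=\E(Y-f(X))^2$ be the risk of a function $f:\cX\to\R$. A
\emph{procedure} uses $n$ independent copies of $(X,Y)$ to produce a function
$\hat f_n$. Its risk is compared with $R^*=\inf_{f\in F}R(f)$, where $F$ is a
given class, to which $\hat f_n$ need not belong. An \emph{oracle inequality}
with \emph{leading constant} $1+\epsilon$ and \emph{residual term} $r$ reads
\begin{equation}\label{eq:oracle}
\E R(\hat f_n)\le(1+\epsilon)R^*+r .
\end{equation}
It is \emph{exact} if $\epsilon=0$ and \emph{nonexact} if $\epsilon>0$. The
best residual term that is valid for all distributions is
\[
r_n(F,\epsilon)=\inf_{\hat f_n}\ \sup_{(X,Y)}
\bigl(\E R(\hat f_n)-(1+\epsilon)R^*\bigr).
\]
This is a nonincreasing function of $\epsilon$.

Lecu\'e and Mendelson \cite{LM} showed that passing from $\epsilon=0$ to
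$\epsilon>0$ can improve the residual term of empirical risk minimization from
$1/\sqrt n$ to $1/n$. They also observed that the geometry of $F$, which is
decisive for exact inequalities, plays no role in their nonexact bounds. In all
their examples, the particular value of $\epsilon>0$ affects only the constants.

Is $\epsilon=0$ the only place where the rate can change? For instance, if a
class admits an oracle inequality with leading constant $100$ and a residual
term of order $1/n$, does it admit one with leading constant $1.01$ and a
residual term of the same order? We will show that the answer is yes for convex
classes and no in general.

\begin{Assumption}\label{ass}
The class $F$ is uniformly bounded, and there is a point $o\in\cX$ at which all
its functions vanish. There is a countable $F_0\subset F$ such that each
$f\in F$ is the pointwise limit of a sequence in $F_0$.
\end{Assumption}

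This assumption is in force throughout. Its last part serves only for
measurability. Some boundedness is necessary: if
$\Delta=\sup_{f,f'\in F}\|f-f'\|_\infty$ is infinite, then so is
$r_n(F,\epsilon)$, by Lemma~\ref{lem:box} below. The point $o$ exists for
every class of linear functionals, and it can be adjoined to any other class.
It allows a distribution to put mass where nothing is learned, and so excludes
degenerate cases such as the class of constants in $[0,1]$, for which the
truncated sample mean satisfies \eqref{eq:oracle} with $\epsilon=1/n$ and
$r=0$.

\subsection{The optimal residual term}

The question cannot be settled by estimates that lose logarithmic factors. Our
first step is therefore to identify the complexity that governs
$r_n(F,\epsilon)$. Below, $\sigma=(\sigma_i)$ is a vector of independent
symmetric random signs.

\begin{Definition}\label{def:D}
A \emph{configuration} of length $n$ consists of points
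$x_1,\dots,x_n\in\cX$, not necessarily distinct, and of a function
$f_\sigma\in F$ for each $\sigma\in\{-1,1\}^n$. Set
\[
w_i=\E\,\sigma_if_\sigma(x_i)\qquad\text{and}\qquad v_i=\Var f_\sigma(x_i).
\]
For $0\le\eta\le1$, the index $i$ is \emph{$\eta$-good} if $w_i^2\ge\eta v_i$.
Define
\[
D_n(F,\eta)=\sup\sum_{i\ \eta\text{-good}}w_i^2 ,
\]
where the supremum is over all configurations of length $n$.
\end{Definition}

An index is $\eta$-good when its own sign explains at least a fraction $\eta$
of the variance of $f_\sigma(x_i)$. The parameter $D_n(F,\eta)$ is
nondecreasing in $n$ and nonincreasing in $\eta$, and its endpoints are
familiar objects. At $\eta=1$ one has $f_\sigma(x_i)=a_i+\sigma_iw_i$ on the
good indices, so $D_n(F,1)$ is a shattering dimension in which each point is
weighted by its squared margin. In particular,
\begin{equation}\label{eq:Delta}
D_n(F,\eta)\ge D_1(F,1)=\Delta^2/4 .
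\end{equation}
At $\eta=0$, duality in $\ell_2^n$ gives a squared Rademacher average:
\begin{equation}\label{eq:D0}
D_n(F,0)=\sup_{x_1,\dots,x_n}\ \sup_{\|z\|_2=1}
\Bigl(\E\sup_{f\in F}\sum_{i=1}^n\sigma_iz_if(x_i)\Bigr)^2 .
\end{equation}
Nonexact inequalities are governed by the values in between.

\begin{Theo}\label{A}
For every $n\ge1$ and $0<\epsilon\le1/2$,
\[
\frac{D_n(F,2\epsilon)}{16\,n}\ \le\ r_n(F,\epsilon)\ \le\
\frac{1216\,D_n(F,\epsilon/12)}{\epsilon\,n}.
\]
In particular, $r_n(F,\epsilon)=O(1/n)$ for every $\epsilon>0$ if and only if
$\sup_nD_n(F,\eta)<\infty$ for every $\eta>0$.
\end{Theo}

The upper bound is attained by an explicit procedure and does not use the point
$o$. A version that holds with exponential probability is given in
Remark~\ref{rem:hp}. All the lower bounds in this article use bounded outputs
or Gaussian noise, so they are not caused by heavy tails.

Let us compare Theorem~\ref{A} with earlier results. The residual term in
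\cite{LM} is the level above which empirical and true risks are equivalent. It
is estimated there by a $\gamma_2$-functional of the coordinate projections of
$F$. For bounded smooth losses, Srebro, Sridharan and Tewari \cite{SST}
obtained $\log^3n$ times the square of the worst-case Rademacher average.
Further nonexact inequalities were derived from local entropy in \cite{Z}, and
from a growth condition on level sets in \cite{QX}. For exact inequalities,
minimax rates under entropy assumptions appear in \cite{RST}, and upper and
lower bounds in terms of offset Rademacher averages appear in \cite{LRS}. To
our knowledge, none of these results determines the nonexact residual term of
every class without a logarithmic gap. In Section~\ref{sec:remarks} we show
that neither the fat-shattering dimension nor the squared Rademacher average
gives its order, even for convex classes.

Our procedure never compares an empirical $L_2$ norm with the true one.
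Instead, the point at which a prediction is required is included in the
quadratic part of the criterion. This device comes from linear regression
\cite{V,FW}, and its analysis by exchangeability goes back to \cite{HLW}; a
related argument with a randomly split sample is used in \cite{MQZ}. We combine
it with the offset symmetrization of \cite{LRS}, and with repeated fitting on
fresh batches of growing size, as in \cite{FGKS}.

\subsection{Comparison of leading constants}

By Theorem~\ref{A}, our question is essentially whether the order of
$D_n(F,\eta)$ depends on $\eta$. The next result limits this dependence.

\begin{Theo}\label{B}
\begin{enumerate}
\item[(1)] If $F$ is convex, then for every $n\ge1$ and $\epsilon>0$,
\[
\frac1{1+\epsilon}\cdot\frac{D_n(F,1/2)}n\ \lesssim\ r_n(F,\epsilon)\ \lesssim\
\Bigl(1+\frac1{\epsilon^2}\Bigr)\frac{D_n(F,1/2)}n .
\]
\item[(2)] For any $F$, every $n\ge1$ and $0<\epsilon<\epsilon'$,
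\[
r_n(F,\epsilon')\le r_n(F,\epsilon)\lesssim_{\epsilon,\epsilon'}
\log(en)\,r_n(F,\epsilon').
\]
\item[(3)] For any $F$ and $0<\alpha<1$, if $r_n(F,\epsilon)=O(n^{-\alpha})$
for one $\epsilon>0$, then the same holds for every $\epsilon>0$.
\end{enumerate}
\end{Theo}

Thus a convex class has a single nonexact rate, namely $D_n(F,1/2)/n$. The
proof turns a weak correlation with random signs into an almost perfect one on
a subset of the coordinates. This resembles Elton's theorem \cite{El}, whose
sharp form is due to Mendelson and Vershynin \cite{MV}. Those results produce a
cube at one scale. Here we have to keep a fixed proportion of a sum to which
many scales may contribute.

\subsection{Classes with several nonexact rates}

Part (3) of Theorem~\ref{B} leaves out $\alpha=1$, which is the rate that
motivates nonexact inequalities. The statement is false in that case, and the
logarithm in part (2) is necessary up to a factor $\log\log n$.

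\begin{Theo}\label{C}
\begin{enumerate}
\item[(1)] For every $\epsilon_0>0$ there is a class $F$ such that, as
$n\to\infty$,
\[
r_n(F,\epsilon)\sim_{\epsilon,\epsilon_0}
\begin{cases}
\dfrac1n,&\epsilon>\epsilon_0,\\[3mm]
\dfrac{\log n}{n\log\log n},&0<\epsilon<\epsilon_0 .
\end{cases}
\]
\item[(2)] For every continuous nonincreasing function
$\varphi:(0,\infty)\to[0,1]$ there is a class $F$ such that, for every
$\epsilon>0$,
\[
r_n(F,\epsilon)=\frac{(\log n)^{\varphi(\epsilon)+o(1)}}{n}.
\]
\end{enumerate}
In both cases $F$ and $\cX$ are countable, and $F$ satisfies
Assumption~\ref{ass}.
\end{Theo}

Binary classification behaves differently. For a class of VC dimension $V$, the
residual term $V/n$ was first obtained with fixed leading constants larger than
one \cite{Lo,AHV}. The recent theorem of Mathiasen, Qian and Zhivotovskiy
\cite{MQZ} gives $V/(\epsilon n)$ for every $0<\epsilon\le1$.
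Theorem~\ref{C} shows that in regression there is no general way of lowering
the leading constant at the cost of constant factors in the residual term and
the sample size.

Theorem~\ref{C} also shows that nonexact inequalities do feel the geometry of
the model. The class in part (1) has the rate $1/n$ for $\epsilon>\epsilon_0$.
By Theorem~\ref{B}(1), its convex hull does not have that rate for any
$\epsilon$.

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\sim b$
if $a\lesssim b$ and $b\lesssim a$. Subscripts list the parameters on which the
constants may depend. Logarithms are natural unless a base is shown.

\section{Preliminaries to the proofs}

This section contains two lower bounds on $r_n(F,\epsilon)$, both variants of
Assouad's hypercube method, and two elementary tools for constructing
procedures.

\subsection{Lower bounds on the residual term}

The first bound involves all scales at once, but it restricts the leading
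constant.

\begin{Lemma}\label{lem:box}
Let $k\le n$, $x_1,\dots,x_k\in\cX$, $a,z\in\R^k$ and $t\ge0$ satisfy
\[
\E\inf_{f\in F}\sum_{i=1}^k\bigl(a_i+\sigma_iz_i-f(x_i)\bigr)^2\le t\|z\|_2^2 .
\]
If $\delta=1-(1+\epsilon)t>0$, then
$r_n(F,\epsilon)\ge\delta^2\|z\|_2^2/(4n)$.
\end{Lemma}

\begin{proof}
Put $p=\delta/(2n)$. Given $\sigma$, generate an observation by drawing each
index $i\le k$ with probability $p$ and returning $(x_i,a_i+\sigma_iz_i)$. With
the remaining probability, return $(o,0)$. The average of $R^*$ over $\sigma$
is at most $pt\|z\|_2^2$.

With probability at least $1-np$, the index $i$ is never drawn in the sample.
On that event $\sigma_i$ is independent of the data, so the conditional mean of
$(a_i+\sigma_iz_i-\hat f_n(x_i))^2$ is at least $z_i^2$. Hence the average over
$\sigma$ of $\E R(\hat f_n)-(1+\epsilon)R^*$ is at least
$p(\delta-np)\|z\|_2^2$.
\end{proof}

\begin{Corollary}\label{cor:low}
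If $0<\eta\le1$ and $\delta=1-(1+\epsilon)(1-\eta)>0$, then
\[
r_n(F,\epsilon)\ge\frac{\delta^2}{4\eta^2}\cdot\frac{D_n(F,\eta)}n .
\]
In particular, $r_n(F,\epsilon)\ge\Delta^2/(16n)$ for every $\epsilon>0$.
\end{Corollary}

\begin{proof}
Given a configuration of length $n$, set $a_i=\E f_\sigma(x_i)$ and
$z_i=w_i/\eta$. For every $\eta$-good index,
\[
\E\bigl(a_i+\sigma_iz_i-f_\sigma(x_i)\bigr)^2=z_i^2-2z_iw_i+v_i\le(1-\eta)z_i^2 .
\]
Apply Lemma~\ref{lem:box} to these indices, with $t=1-\eta$. The last claim
follows from the case $\eta=1$ and \eqref{eq:Delta}.
\end{proof}

The second bound allows any leading constant, but it involves only one scale.

\begin{Lemma}\label{lem:scale}
Let $\epsilon>0$, $0<\eta\le1$ and $H=\frac12\log(1+16(1+\epsilon)/\eta)$.
Suppose that a configuration, of any length, has $k$ indices that are
$\eta$-good and satisfy $0<b\le w_i^2\le2b$. Then, for every $n\ge k$,
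\[
kb\le\frac{128H}{\eta}\,n\,r_n(F,\epsilon).
\]
\end{Lemma}

\begin{proof}
Let $G$ be the set of these indices. Put $\tau^2=b/(8(1+\epsilon))$ and
$p=\eta/(16nH)$. Since $H\ge1$, we have $kp\le1$. Given $\sigma$, draw each
$i\in G$ with probability $p$ and return $(x_i,f_\sigma(x_i)+\tau W)$, where
$W$ is an independent standard Gaussian variable. Otherwise return $(o,0)$. Let
$\cD$ be the sample together with the indices that were drawn.

We use standard properties of the mutual information $I$; see \cite{CT}. For
$i\in G$ we have $v_i\le2b/\eta$, so the capacity bound for the Gaussian
channel gives
$I(\sigma;f_\sigma(x_i)+\tau W)\le\frac12\log(1+v_i/\tau^2)\le H$. The
observations are independent given $\sigma$, and thus $I(\sigma;\cD)\le npkH$.
Set $\bar\sigma_i=\E[\sigma_i|\cD]$. By Pinsker's inequality and the
independence of the signs,
\[
\sum_{i\in G}\E\bar\sigma_i^2\le2\sum_{i\in G}I(\sigma_i;\cD)\le2I(\sigma;\cD)
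\le\frac{\eta k}8 .
\]
Let $u_i=f_\sigma(x_i)-\E f_\sigma(x_i)$ and $\bar u_i=\E[u_i|\cD]$. Then
$w_i=\E\sigma_i(u_i-\bar u_i)+\E\bar\sigma_i\bar u_i$, and the Cauchy--Schwarz
inequality yields
\[
b\le w_i^2\le2\E(u_i-\bar u_i)^2+\frac{4b}\eta\E\bar\sigma_i^2 .
\]
Summing over $G$, we get $\sum_{i\in G}\E(u_i-\bar u_i)^2\ge kb/4$. Therefore
the risk of any procedure, averaged over $\sigma$, is at least
$pk(\tau^2+b/4)$. Since $R^*\le pk\tau^2$, it follows that
$r_n(F,\epsilon)\ge pk(b/4-\epsilon\tau^2)\ge pkb/8$.
\end{proof}

\subsection{Truncation and selection}

In a nonexact inequality, the output can be truncated at no cost.

\begin{Lemma}\label{lem:trunc}
Let $\epsilon>0$, $T=(2+\epsilon)/\epsilon$, and let $\gamma\ge0$ be a bounded
function on $\cX$. If $|f|\le\gamma$ and $|g|\le\gamma$, then
$R(g)-(1+\epsilon)R(f)$ does not decrease when $Y$ is replaced by its
projection on $[-T\gamma(X),T\gamma(X)]$.
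\end{Lemma}

\begin{proof}
The function $y\mapsto(y-g(x))^2-(1+\epsilon)(y-f(x))^2$ is concave. Its
maximum is attained at $((1+\epsilon)f(x)-g(x))/\epsilon$, which lies in
$[-T\gamma(x),T\gamma(x)]$.
\end{proof}

We also need the well-known nonexact inequality for a finite family. Here $P$
denotes the expectation and $P_\ell$ the mean over $\ell$ independent
observations.

\begin{Lemma}\label{lem:select}
Let $h_1,\dots,h_M$ take values in $[0,b]$, let $\hat h$ minimize $P_\ell h$
among them, and let $0<\kappa\le1$. There is an absolute constant $c$ such
that, for every $s>0$, with probability at least $1-e^{-s}$,
\[
P\hat h\le(1+\kappa)\min_jPh_j+\frac{cb(s+\log(2M))}{\kappa\ell}.
\]
The same bound, with $s=1$, holds for $\E P\hat h$.
\end{Lemma}

\begin{proof}
Put $u=s+\log(2M)$. By Bernstein's inequality and $Ph_j^2\le bPh_j$, with
probability at least $1-e^{-s}$ we have, for every $j$,
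\[
|P_\ell h_j-Ph_j|\le\sqrt{\frac{2bu\,Ph_j}\ell}+\frac{bu}\ell
\le\frac\kappa3Ph_j+\frac{3bu}{\kappa\ell}.
\]
The first claim follows because $(1+\kappa/3)/(1-\kappa/3)\le1+\kappa$. The
second follows by integrating over $s$.
\end{proof}

\section{Proof of Theorem \ref{A}}

The procedure repeats one step, which improves a given bounded function $g$.
Let $(X_i,Y_i)$ and $(X_i',Y_i')$, $1\le i\le m$, be independent copies of
$(X,Y)$. Write
\[
\xi_i=Y_i-g(X_i),\qquad\xi_i'=Y_i'-g(X_i'),\qquad h_f=f-g,
\]
and consider the criterion
\[
J(f)=\sum_{i=1}^m\Bigl(-2\xi_ih_f(X_i)+\frac13h_f^2(X_i)+\frac23h_f^2(X_i')\Bigr).
\]
Let $\tilde f$ be the first function, in a fixed enumeration of $F_0$, for
which $J(\tilde f)\le\inf_FJ+\Delta^2$. It does not depend on the outputs
$Y_i'$, and it is symmetric in $X_1',\dots,X_m'$. For $x\in\cX$, let
$\tilde f_x$ be the function obtained when $X_m'$ is replaced by $x$, and
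define
\[
g^+(x)=\frac23g(x)+\frac13\tilde f_x(x).
\]
The construction of $g^+$ uses $2m-1$ observations.

\begin{Lemma}\label{lem:step}
For every $0<\lambda\le1/4$,
\[
\E R(g^+)\le\frac{2+2\lambda}3R(g)+\frac13R^*+\frac{D_m(F,\lambda/3)}{\lambda m}.
\]
\end{Lemma}

\begin{proof}
By the symmetry of $\tilde f$, the variables
$(\xi_i'-h_{\tilde f}(X_i')/3)^2$, $1\le i\le m$, have the same distribution.
The last one is the loss of $g^+$ at the point $(X_m',Y_m')$, which is
independent of $g^+$. Hence
\[
3m\bigl(\E R(g^+)-R(g)\bigr)
=\E\sum_{i=1}^m\Bigl(-2\xi_i'h_{\tilde f}(X_i')+\frac13h_{\tilde f}^2(X_i')\Bigr)
=\E J(\tilde f)+\E Q(\tilde f),
\]
where
\[
Q(f)=\sum_{i=1}^m\Bigl(2\xi_ih_f(X_i)-2\xi_i'h_f(X_i')
-\frac13h_f^2(X_i)-\frac13h_f^2(X_i')\Bigr).
\]
For a fixed $f\in F$ we have $\E J(f)=m(R(f)-R(g))$. Therefore
\begin{equation}\label{eq:J}
\E J(\tilde f)\le m(R^*-R(g))+\Delta^2 .
\end{equation}

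Exchanging $(X_i,Y_i)$ and $(X_i',Y_i')$ whenever $\sigma_i=-1$ does not change
the distribution of the sample. It follows that
\[
\E\sup_{f\in F}Q(f)\le2\,\E\sup_{f\in F}\sum_{i=1}^m
\Bigl(2\sigma_i\xi_ih_f(X_i)-\frac13h_f^2(X_i)\Bigr).
\]
Fix the sample. Any choice of functions $f_\sigma\in F$ defines a configuration
on $X_1,\dots,X_m$, and
\[
\E_\sigma\Bigl(2\sigma_i\xi_ih_{f_\sigma}(X_i)-\frac13h_{f_\sigma}^2(X_i)\Bigr)
\le2\xi_iw_i-\frac{v_i}3
\le\lambda\xi_i^2+\Bigl(\frac{w_i^2}\lambda-\frac{v_i}3\Bigr).
\]
The last bracket is at most $w_i^2/\lambda$, and it is negative unless $i$ is
$(\lambda/3)$-good. Taking for $f_\sigma$ arbitrarily good approximate
maximizers, we obtain
\begin{equation}\label{eq:Q}
\E\sup_{f\in F}Q(f)\le2\lambda mR(g)+\frac2\lambda D_m(F,\lambda/3).
\end{equation}
The lemma follows from \eqref{eq:J} and \eqref{eq:Q}, since
$\Delta^2\le D_m(F,\lambda/3)/\lambda$ by \eqref{eq:Delta}.
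\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
For the lower bound, apply Corollary~\ref{cor:low} with $\eta=2\epsilon$. In
that case $\delta\ge\epsilon=\eta/2$.

For the upper bound, put $\lambda=\epsilon/4$ and $D=D_n(F,\epsilon/12)$. Let
$K\ge0$ be the largest integer with $15((5/4)^K-1)\le n$, so that
$(5/4)^K>n/19$. Start from any $g_0\in F$. For $1\le k\le K$, let
$g_k=g_{k-1}^+$ be constructed from fresh observations with
$m=m_k=\lceil(5/4)^k\rceil$. Since $2m_k-1\le3(5/4)^k$, at most $n$
observations are used in total.

Set $e_k=\E R(g_k)-(1+\epsilon)R^*$. For every $f\in F$,
\begin{equation}\label{eq:start}
R(g_0)\le(1+\epsilon)R(f)+(1+1/\epsilon)\Delta^2,
\end{equation}
and so $e_0\le6D/\epsilon\le16D/\lambda$. Note that $(2+2\lambda)/3\le3/4$ and
$(1-2\lambda)(1+\epsilon)\ge1$. Hence Lemma~\ref{lem:step}, applied
conditionally on $g_{k-1}$, gives
\[
e_k\le\frac34\max(e_{k-1},0)+\Bigl(\frac45\Bigr)^k\frac D\lambda .
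\]
By induction, $e_k\le16(4/5)^kD/\lambda$. The procedure $\hat f_n=g_K$
therefore has a residual term of at most
$16\cdot19\cdot4\,D/(\epsilon n)=1216D/(\epsilon n)$.
\end{proof}

\begin{Remark}\label{rem:hp}
For $0<\epsilon\le1/2$ and $s\ge1$ there is a procedure which satisfies, for
every distribution and with probability at least $1-2e^{-s}$,
\[
R(\hat f_n)-(1+\epsilon)R^*\lesssim_\epsilon\frac{s\,D_n(F,\epsilon/48)}n .
\]
To see this, subtract a fixed element of $F$ from the class and from the
output. Then all functions in $F$, and all the functions $g_k$, are bounded by
$\Delta$. By Lemma~\ref{lem:trunc} we may assume that $|Y|\le T\Delta$. Put
$\kappa=\epsilon/4$ and $M=\lceil2s/\kappa\rceil$. If $n<2M$, the claim follows
from \eqref{eq:start}. Otherwise, run the procedure above, with $\kappa$ in
place of $\epsilon$, on $M$ disjoint samples of size $\lfloor n/(2M)\rfloor$.
By Markov's inequality, with probability at least
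$1-(1+\kappa)^{-M}\ge1-e^{-s}$, the risk of one of these runs is at most
$1+\kappa$ times its expectation. Select among the runs by
Lemma~\ref{lem:select}, using the remaining observations. The claim follows
from \eqref{eq:Delta} and $(1+\kappa)^3\le1+\epsilon$.
\end{Remark}

\section{Proof of Theorem \ref{B}}

In a convex class one may average over most of the signs. This preserves $w_i$
at the remaining indices and removes most of the rest of the variance.

\begin{Lemma}\label{lem:convex}
If $F$ is convex and $0<\eta,\eta'<1$, then
\[
D_n(F,\eta')\ge\frac{\eta(1-\eta')}4\,D_n(F,\eta).
\]
\end{Lemma}

\begin{proof}
Fix a configuration of length $n$. Let $S\subset\{1,\dots,n\}$ contain each
index independently with probability $\rho=\eta(1-\eta')/2$. By convexity, the
functions $f_\sigma^S=\E[f_\sigma|(\sigma_j)_{j\in S}]$ belong to $F$. They
form a configuration on the same points, with parameters $w_i^S$ and $v_i^S$.

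Let $i$ be $\eta$-good, with $w_i\ne0$, and expand
$f_\sigma(x_i)=\sum_Aa_A\prod_{j\in A}\sigma_j$. If $i\in S$, then
$w_i^S=a_{\{i\}}=w_i$ and
\[
v_i^S-w_i^2=\sum_{A\subset S,\ A\ne\varnothing,\{i\}}a_A^2 .
\]
Every set $A$ in this sum contains an index other than $i$. Therefore
\[
\E[v_i^S-w_i^2\mid i\in S]\le\rho v_i\le\frac{1-\eta'}2w_i^2 .
\]
By Markov's inequality, with probability at least $\rho/2$ we have $i\in S$ and
$v_i^S\le(2-\eta')w_i^2\le w_i^2/\eta'$. On that event $i$ is $\eta'$-good for
the new configuration and contributes $w_i^2$. It remains to sum over $i$ and
take the expectation over $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
By monotonicity, it suffices to prove the upper bounds on $r_n(F,\epsilon)$
when $\epsilon\le1/2$.

(1) Lemma~\ref{lem:convex} gives
$D_n(F,\epsilon/12)\le(96/\epsilon)D_n(F,1/2)$, and the upper bound follows
from Theorem~\ref{A}. For the lower bound, take $\eta'=1-1/(2(1+\epsilon))$. By
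Corollary~\ref{cor:low}, with $\delta=1/2$, and by Lemma~\ref{lem:convex},
\[
r_n(F,\epsilon)\ge\frac{D_n(F,\eta')}{16n}\ge\frac{D_n(F,1/2)}{256(1+\epsilon)n}.
\]

(2) Put $\eta=\epsilon/12$. Fix a configuration of length $n$, and let $V$ be
the sum of $w_i^2$ over its $\eta$-good indices. We may assume that $V>0$. The
good indices with $w_i^2<V/(2n)$ contribute at most $V/2$. The other values of
$w_i^2$ at good indices are covered by at most $\log_2(4n)$ intervals of the
form $[b,2b]$. By Lemma~\ref{lem:scale}, each interval contributes
$\lesssim_{\epsilon,\epsilon'}nr_n(F,\epsilon')$. Hence
$D_n(F,\eta)\lesssim_{\epsilon,\epsilon'}n\log(en)r_n(F,\epsilon')$, and
Theorem~\ref{A} applies.

(3) Suppose that $r_k(F,\epsilon')\le Ak^{-\alpha}$ for all $k\ge1$, and put
$\eta=\epsilon/12$. In a configuration of length $n$, let $k_j$ be the number
of $\eta$-good indices with $2^j\le w_i^2<2^{j+1}$, for $j\in\mathbb Z$. If
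$k_j\ge1$, then Lemma~\ref{lem:scale}, applied with sample size $k_j$, gives
$2^j\le A'k_j^{-\alpha}$, where $A'$ depends only on $A$, $\epsilon$ and
$\epsilon'$. Thus
\[
D_n(F,\eta)\le\sum_{j\in\mathbb Z}2^{j+1}
\min\bigl(n,(A'2^{-j})^{1/\alpha}\bigr)\lesssim_\alpha A'n^{1-\alpha},
\]
because for $\alpha<1$ the terms decay geometrically on both sides of
$2^j=A'n^{-\alpha}$. Theorem~\ref{A} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{C}}

The proof of Theorem~\ref{B} indicates that the class has to involve many
scales. Our functions live on a sequence of blocks of increasing size. On each
block they take arbitrary signs, at a decreasing scale, except on a proportion
$\theta$ of the points where they vanish. This zero set encodes the signs on
all the earlier blocks.

Random labels can be fitted everywhere outside the zero sets. When
$1+\epsilon<1/\theta$, every block therefore contributes to the residual term.
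When $1+\epsilon>1/\theta$, a procedure can afford to predict zero on a block,
unless the energy of the output avoids the zero set. But in that case the data
reveal the zero set, up to a short list, and with it all the earlier blocks.

\subsection{The construction}

Fix sequences $\theta_m\in(0,1)$ and $\alpha_m\in(0,1]$, $m\ge2$. Let $\cX$
consist of $o$ and of disjoint \emph{blocks} $B_{m,j}$, for $m\ge2$ and
$1\le j\le m$, with $|B_{m,j}|=m^{5j}$. Put
\[
\gamma(x)=\sqrt{\alpha_m/|B_{m,j}|}\quad\text{for }x\in B_{m,j},
\qquad\gamma(o)=0 .
\]
Let $U_{m,j}$ be the set of sign vectors indexed by $\bigcup_{l<j}B_{m,l}$; for
$j=1$ it has one element. The zero sets are provided by the usual random
construction of an averaging sampler; see \cite{Zu} for that notion.

\begin{Lemma}\label{lem:masks}
For each $m$ and $j$ there are sets $Z(v)\subset B_{m,j}$, $v\in U_{m,j}$, with
the following properties, where $N=|B_{m,j}|$.
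\begin{enumerate}
\item[(1)] The average of $|Z(v)|$ over $v\in U_{m,j}$ is at most
$(\theta_m+1/m)N$.
\item[(2)] For any $m^4$ distinct elements of $U_{m,j}$, at most $2N/m$ points
of $B_{m,j}$ belong to fewer than $(\theta_m-1/m)m^4$ of the corresponding
sets.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put each point in each set independently with probability $\theta_m$. By
Hoeffding's inequality, (1) fails with probability at most
$\exp(-2N/m^2)\le e^{-16}$.

Fix $m^4$ distinct elements of $U_{m,j}$ and put $\Lambda=2N/m$. The points are
exceptional in the sense of (2) independently, each with probability at most
$\exp(-2m^2)\le1/(2m^{5m})\le1/(2N)$. So there are $\Lambda$ or more
exceptional points with probability at most
$N^\Lambda(2N)^{-\Lambda}=2^{-\Lambda}$. Since $|U_{m,j}|\le2^{2N/m^5}$, there
are at most $2^\Lambda/(m^4)!$ ways to choose the $m^4$ elements. Hence (2)
fails with probability at most $1/16!$.
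\end{proof}

For a sign vector $u$ indexed by $\bigcup_{j\le m}B_{m,j}$, let
$u_{<j}\in U_{m,j}$ be its restriction to the first $j-1$ blocks. Define
\[
f_{m,u}(x)=
\begin{cases}
\gamma(x)u(x),&x\in B_{m,j}\setminus Z(u_{<j})\text{ for some }j\le m,\\
0,&\text{otherwise},
\end{cases}
\]
and let $F$ be the class of all the functions $f_{m,u}$. It satisfies
Assumption~\ref{ass}. Observe that $u_{<j}$ determines $f_{m,u}$ on
$B_{m,1},\dots,B_{m,j-1}$.

\subsection{The residual term of the class}

Let $\nu_m(n)$ be the number of indices $j\le m$ for which $m^{5j}\le n$. Then
\begin{equation}\label{eq:nu}
\nu_m(n)\le\min\Bigl(m,\frac{\log n}{5\log m}\Bigr).
\end{equation}

\begin{Proposition}\label{prop}
Let $\epsilon>0$ and $0<t<1$.
\begin{enumerate}
\item[(1)] If $t<1/(1+\epsilon)$, $\theta_m+1/m\le t$ and $2m^{5m}\le n$, then
$nr_n(F,\epsilon)\gtrsim_{\epsilon,t}\alpha_mm$.
\item[(2)] If $t>1/(1+\epsilon)$, then for every $n\ge1$, with the convention
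$\sup\varnothing=0$,
\[
nr_n(F,\epsilon)\lesssim_{\epsilon,t}
1+\sup\{\alpha_m\nu_m(n):\ \theta_m-1/m<t\}.
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
(1) The set $\bigcup_jB_{m,j}$ has at most $2m^{5m}\le n$ points, and the sum
of $\gamma^2(x)$ over it is $\alpha_mm$. If $u$ is uniformly distributed, then
by Lemma~\ref{lem:masks}(1),
\[
\E\sum_{j\le m}\sum_{x\in B_{m,j}}\bigl(\gamma(x)u(x)-f_{m,u}(x)\bigr)^2
=\sum_{j\le m}\alpha_m\frac{\E|Z(u_{<j})|}{|B_{m,j}|}\le t\alpha_mm .
\]
The claim follows from Lemma~\ref{lem:box}.

(2) By \eqref{eq:start} we may assume that $n\ge3$. Our procedure will satisfy
$|\hat f_n|\le\gamma$. By Lemma~\ref{lem:trunc} we may therefore assume that
$|Y|\le T\gamma(X)$, and then no loss is incurred at $o$. Split the data into
three independent samples of size $\ell=\lfloor n/3\rfloor$. Fix an integer
$k\ge1$ with $1+1/k\le1/t$, and set
\[
\beta=kT^2/\ell\lesssim_{\epsilon,t}1/n .
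\]
For $B\subset\cX$, write $R_B(h)=\E(Y-h(X))^2\one_{\{X\in B\}}$, and put
$R_x=R_{\{x\}}$. Call $m$ \emph{regular} if $\theta_m-1/m\ge t$.

\medskip\noindent\textit{Step 1: a default predictor.}
Use $\ell-1$ observations of the first sample. If $x$ occurs fewer than $k$
times among them, set $g(x)=0$. Let $q_x$ be the probability of this event.
Otherwise, let $\bar Y$ be the mean of the outputs observed at $x$, and set
$g(x)=\Pi\bar Y$, where $\Pi$ is the projection on $[-\gamma(x),\gamma(x)]$.

For every real $\mu$ one has
$|\Pi\bar Y-\mu|\le\max(|\Pi\mu-\mu|,|\bar Y-\mu|)$. Take $\mu=\E[Y|X=x]$.
Given that $x$ occurs at least $k$ times, the mean of $(\bar Y-\mu)^2$ is at
most $\Var(Y|X=x)/k$. The conditional mean of $R_x(g)$ is therefore at most
$(1+1/k)R_x(f)$, for every $f\in F$. With $b(x)=q_xR_x(0)$, we obtain
\[
\E R_x(g)-\frac1tR_x(f)\le b(x)-\frac{q_x}tR_x(f)
\le b(x)\Bigl(1-\frac1t\one_{\{f(x)=0\}}\Bigr).
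\]
For a block $B$ and a set $Z\subset B$, define
$\Gamma_B(Z)=\sum_{x\in B}b(x)(1-\one_Z(x)/t)$. Then
\begin{equation}\label{eq:default}
\E R_B(g)\le\frac1tR_B(f)+\Gamma_B\bigl(B\cap\{f=0\}\bigr).
\end{equation}

\medskip\noindent\textit{Step 2: short lists.}
We estimate $b$ from the second sample, in the manner of the Good--Turing
estimator \cite{G}. If $x$ occurs at most $k$ times in that sample, let
$\hat b(x)=\ell^{-1}\sum_iY_i^2\one_{\{X_i=x\}}$. Otherwise, let $\hat b(x)=0$.
An observation at $x$ is counted exactly when $x$ occurs fewer than $k$ times
among the other $\ell-1$ observations. Hence, for $x\in B=B_{m,j}$,
\begin{equation}\label{eq:bhat}
\E\hat b(x)=b(x)\qquad\text{and}\qquad
0\le\hat b(x)\le\frac{\alpha_m\beta}{|B|}\le\frac\beta{|B|}.
\end{equation}
Define $\hat\Gamma_B(Z)$ like $\Gamma_B(Z)$, with $\hat b$ in place of $b$.

Deleting the $i$th observation changes $\hat\Gamma_B(Z)$ by at most
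$\beta/(t|B|)$. It causes no change unless $X_i$ lies in $B$ and occurs at most
$k+1$ times, and there are at most $(k+1)|B|$ such observations. The
Efron--Stein inequality \cite[Theorem~3.1]{BLM} bounds the variance by the
expected sum of the squares of these changes. So, for each fixed $Z$,
\begin{equation}\label{eq:ES}
\E|\hat\Gamma_B(Z)-\Gamma_B(Z)|\le\frac\beta t\sqrt{\frac{k+1}{|B|}}.
\end{equation}

For regular $m$, define the lists
\[
\cL_{m,j}=\{v\in U_{m,j}:\ \hat\Gamma_{B_{m,j}}(Z(v))>2\beta/m\}.
\]
For all other $m$, let them be empty. We claim that $|\cL_{m,j}|<m^4$ for every
sample. If not, choose $m^4$ elements of the list, and let $\bar z(x)$ be the
proportion of their sets that contain $x$. Averaging over these elements gives
\[
\sum_{x\in B_{m,j}}\hat b(x)\bigl(1-\bar z(x)/t\bigr)>2\beta/m .
\]
Since $m$ is regular, Lemma~\ref{lem:masks}(2) shows that at most
$2|B_{m,j}|/m$ terms of this sum are positive. By \eqref{eq:bhat}, each term is
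at most $\beta/|B_{m,j}|$. This is a contradiction.

\medskip\noindent\textit{Step 3: the candidates.}
For a block $B=B_{m,l}$, let $\cC_B$ consist of the restriction of $g$ to $B$,
and of the restrictions to $B$ of the functions $f_{m,u}$ with
$u_{<j}\in\cL_{m,j}$ for some $j>l$. Each element of a list determines one such
restriction, so $|\cC_B|\le m^5$. Fix $f=f_{m,u}\in F$. We will bound
\[
\mathcal E=\E\sum_B\min_{h\in\cC_B}R_B(h)-\frac1tR(f),
\]
where the sum is over all blocks. On a block $B_{m',j}$ with $m'\ne m$, the
function $f$ vanishes. Since $\Gamma_B(B)\le0$, \eqref{eq:default} shows that
these blocks make a nonpositive contribution. For the other blocks, write
$\Gamma_j=\Gamma_{B_{m,j}}(Z(u_{<j}))$, and define $\hat\Gamma_j$ similarly. By
\eqref{eq:bhat}, $\Gamma_j\le\alpha_m\beta$.

Suppose first that $m$ is not regular, and use the candidate $g$ on every
block. If $|B_{m,j}|>n$, then
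$\Gamma_j\le R_{B_{m,j}}(0)\le T^2\Pro(X\in B_{m,j})/n$. Therefore
\begin{equation}\label{eq:irregular}
\mathcal E\le\sum_{j\le m}\Gamma_j\le\alpha_m\nu_m(n)\beta+\frac{T^2}n .
\end{equation}

Suppose now that $m$ is regular. Let $L$ be the largest $j$ with
$u_{<j}\in\cL_{m,j}$, and let $L=0$ if there is none. For $j<L$, the
restriction of $f$ to $B_{m,j}$ is itself a candidate. For $j\ge L$ we use $g$.
Since $g$ is independent of the second sample, \eqref{eq:default} applies
conditionally on that sample. The block $j=L$ contributes at most $\beta$, and
for $j>L$ we have $\hat\Gamma_j\le2\beta/m$. By \eqref{eq:ES} and
$\sum_{j\ge1}m^{-5j/2}\le1$,
\begin{equation}\label{eq:regular}
\mathcal E\le\beta+\sum_{j\le m}\Bigl(\frac{2\beta}m+\E|\hat\Gamma_j-\Gamma_j|\Bigr)
\le\Bigl(3+\frac{\sqrt{k+1}}t\Bigr)\beta .
\end{equation}

\medskip\noindent\textit{Step 4: selection.}
Put $\hat f_n(o)=0$. On each block $B$, let $\hat f_n$ be an element of $\cC_B$
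that minimizes the mean of $(Y-h(X))^2\one_{\{X\in B\}}$ over the third sample.
These losses are bounded by $(T+1)^2/|B|$. Apply Lemma~\ref{lem:select} on each
block, conditionally on the first two samples, with
$\kappa=\min(1,t(1+\epsilon)-1)$. This gives
\[
\E R(\hat f_n)\le(1+\kappa)\Bigl(\frac1tR(f)+\mathcal E\Bigr)
+\frac{c(T+1)^2}{\kappa\ell}\sum_{m\ge2}\sum_{j\le m}
\frac{1+\log(2m^5)}{m^{5j}} .
\]
The double series converges, and $(1+\kappa)/t\le1+\epsilon$. Since $f\in F$
was arbitrary, the claim follows from \eqref{eq:irregular} and
\eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
For large $n$, let $m(n)$ be the largest $m$ with $2m^{5m}\le n$. Then
$m(n)\sim\log n/\log\log n$.

(1) Take $\alpha_m=1$ and $\theta_m=\theta=1/(1+\epsilon_0)$. If
$\epsilon>\epsilon_0$, choose $t$ with $1/(1+\epsilon)<t<\theta$. Only finitely
many $m$ satisfy $\theta-1/m<t$, so Proposition~\ref{prop}(2) gives
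$r_n(F,\epsilon)\lesssim_{\epsilon,\epsilon_0}1/n$. The reverse inequality is
in Corollary~\ref{cor:low}.

If $\epsilon<\epsilon_0$, the lower bound follows from
Proposition~\ref{prop}(1), with $\theta<t<1/(1+\epsilon)$ and $m=m(n)$. The
upper bound follows from Proposition~\ref{prop}(2), because
$\sup_m\nu_m(n)\lesssim\log n/\log\log n$ by \eqref{eq:nu}.

(2) The function $\psi(\theta)=\varphi(1/\theta-1)$ is continuous and
nondecreasing on $(0,1)$. Let $\theta_m$ be the fractional part of $m\sqrt2$,
and let $\alpha_m=m^{\psi(\theta_m)-1}$. Fix $\epsilon>0$, put
$t_0=1/(1+\epsilon)$, and let $0<t_-<t_0<t_+<1$. In what follows, $n$ is large
and the constants may depend on $\epsilon$, $t_-$ and $t_+$.

Choose $t_-<t'<t<t_0$. The set of integers $m$ with $t_-<\theta_m<t'$ has
bounded gaps, since $\sqrt2$ is irrational. It therefore contains some $m$
between $m(n)/2$ and $m(n)$. For that $m$, Proposition~\ref{prop}(1) gives
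\[
nr_n(F,\epsilon)\gtrsim m^{\psi(t_-)}=(\log n)^{\psi(t_-)+o(1)} .
\]
Next, choose $t_0<t<t_+$. All but finitely many $m$ with $\theta_m-1/m<t$
satisfy $\theta_m\le t_+$. For these $m$, by \eqref{eq:nu},
\[
\alpha_m\nu_m(n)\le m^{\psi(t_+)-1}\min(m,\log n)\le(\log n)^{\psi(t_+)} .
\]
Proposition~\ref{prop}(2) now gives
$nr_n(F,\epsilon)\lesssim(\log n)^{\psi(t_+)}$. To conclude, let $t_-$ and
$t_+$ tend to $t_0$, and note that $\psi(t_0)=\varphi(\epsilon)$.
\end{proof}

\section{Remarks on the differences between $D_n$ and the classical
complexities}\label{sec:remarks}

For many classes, \eqref{eq:D0} is a sufficient estimate. For example, if $F$
consists of the linear functionals on $[-1,1]^d$ with $\ell_1$-norm at most
one, then $D_n(F,0)\le2\log(2d)$. Theorem~\ref{A} gives a residual term of
order $\log(2d)/(\epsilon n)$, a rate that is familiar from online learning
\cite{KW}. The next two examples, both convex, explain why a different
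parameter is needed in general.

The first concerns the fat-shattering dimension \cite{ABCH}. At scale $\gamma$,
this is the largest number of points $x_i$ for which there are levels $a_i$
such that every sign vector is realized by some $f\in F$ in the sense that
$\sigma_i(f(x_i)-a_i)\ge\gamma$ for all $i$. On $\{o,1,2,\dots\}$, consider
\[
F_1=\Bigl\{f:\ f(o)=0,\ \sum_if^2(i)\le1\Bigr\},\qquad
F_2=\bigl\{f:\ f(o)=0,\ |f(i)|\le i^{-1/2}\text{ for all }i\bigr\}.
\]
Both classes have dimension $\lfloor\gamma^{-2}\rfloor$ at every scale
$\gamma$. However, $D_n(F_1,0)\le1$ by \eqref{eq:D0}, whereas
$D_n(F_2,1)\ge\sum_{i\le n}1/i$. For every $\epsilon>0$, the residual term is
thus of order $1/n$ for $F_1$, and of order at least $(\log n)/n$ for $F_2$.
The dimension does not record whether different scales can be shattered at the
same time.

The second example concerns Rademacher averages. Let $F$ be the class of
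functions on $[0,1]$ with $f(0)=0$ and $|f(x)-f(y)|\le|x-y|^{1/2}$. Let
$\phi_{j,k}$ be the tent functions of height one on the dyadic intervals of
length $2^{-j}$. For an absolute constant $c>0$, the class contains every
finite sum $c\sum_j2^{-j/2}\sum_k\pm\phi_{j,k}$. By Khintchine's inequality,
each level $j\le\log_2n-2$ contributes $\gtrsim\sqrt n$ to
$\E\sup_f\sum_i\sigma_if(i/n)$. The squared Rademacher average is therefore
$\gtrsim(\log n)^2/n$.

On the other hand, $D_n(F,\eta)\le32/\eta$. To see this, attach to each
$\eta$-good index $l$ with $w_l\ne0$ the interval
$\{x\in[0,1]:|x-x_l|\le w_l^2/8\}$. Its length is at least $w_l^2/8$, because
$|w_l|\le1$. Suppose that the intervals indexed by a set $S$ have a common
point, and let $i\in S$ have the smallest $|w_i|$. For every $l\in S$ we have
$|x_i-x_l|\le w_l^2/4$, and hence
$|\E\sigma_lf_\sigma(x_i)|\ge|w_l|/2\ge|w_i|/2$. Bessel's inequality gives
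$|S|w_i^2/4\le v_i\le w_i^2/\eta$. So no point is covered more than $4/\eta$
times, which proves the claim. The nonexact residual term of this class is thus
of order $1/n$, and the squared Rademacher average exceeds it by a factor of
order at least $\log^2n$.

Three points are not settled here. Theorems~\ref{B} and~\ref{C} place the
largest possible ratio between the residual terms for two leading constants
between $\log n/\log\log n$ and $\log n$, and we have not determined its exact
order. The two bounds in Theorem~\ref{A} differ in their dependence on
$\epsilon$, so they do not describe the passage to exact inequalities as
$\epsilon\to0$. Finally, we have treated only the quadratic loss, while the
applications in \cite{LM} cover every $L_q$-loss with $q\ge2$.

\end{document}
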